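# Two-Level Storage Allocations for Optimal Service Rates at High Recovery Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded file is stored with redundancy $m$ on nodes that respond independently with probability $q$. Each node delivers its share in an exponential time whose mean is the size of the share. Peng, Noori and Soljanin compared the service rate and the recovery probability of quasi-uniform allocations in this model. We ask how much better an arbitrary allocation can be when $mq<1$ and the number of nodes is not limited. Allocations with two share sizes approach the recovery probability of $n<m$ replicas together with the service rate $nq(1-nq)/(1-mq)$. For every $m\ge3$ and $n=m-1$, they beat all equally reliable quasi-uniform allocations by an unbounded factor as $q\to1/m$. Our main result is a matching converse. Fix $\eta>0$, let $nq\ge1/2$, and let $\delta=1-n/m$ be sufficiently small. If $\ln\frac1{1-mq}\le(1-\eta)\delta^{-2}\ln\frac1\delta$, then the rate above is exactly optimal among all allocations with that recovery probability. When $m-n\to\infty$, this range is sharp, including its constant, and we find the growth exponent of the optimal rate beyond it.

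**Index Terms.** Distributed storage, non-uniform allocations, service rate, recovery probability, converse bounds.

## I. Introduction

The designer of a distributed storage system (DSS) must decide how to divide a fixed storage budget among unreliable nodes. This choice determines both how often a user can recover a file and how quickly.

The first effect has been studied for general allocations by Leong, Dimakis and Ho [1], who showed that unequal shares can help, and by Sardari et al. [2]. Alon et al. [3] related it to Samuels' conjecture on sums of nonnegative random variables. That conjecture was recently proved by Ling [4] and refined by Han and Nie [5]. None of these results involves download times.

The second effect is measured by the service rate. Noori, Soljanin and Ardakani [6] treated small files, Peng and Soljanin [7] treated large files, and Peng, Noori and Soljanin [8] extended both analyses. These papers consider quasi-uniform allocations, in which all nonempty nodes store the same amount. The numerical results of [8] show that the two metrics can conflict, and suggest an intermediate spreading as a compromise.

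We show that such a compromise can be arbitrarily far from the best one, and we determine the best one when the required recovery probability is close to that of replication. We work with the probabilistic access and scaled exponential service of [8], and assume that the average user reaches less than one file's worth of data. In the range we identify, an optimal design keeps a few large shares and divides the rest of the budget into many small ones. The small shares supply an almost deterministic part of the file almost at once, and any one large share completes it.

This design has the shape of the extremal distributions in Samuels' problem [4], [5], namely a constant plus jumps of equal size. Our converse uses a theorem of Vlassis and Thomas [9]. Fu et al. [10] combined that theorem with Grünbaum's inequality to prove Feige's $1/e$ bound. We follow their idea, but we need to know what happens near equality, so we prove a stability statement for weighted Bernoulli sums.

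Sec. II describes the model, and Sec. III summarizes the results. Sec. IV gives the construction. Sec. V proves the converse and finds where it stops holding. Sec. VI concludes, and the Appendix proves the stability statement.

## II. System Model and Problem Formulation

### A. Storage Model

A file of unit size is encoded by an MDS code with integer redundancy level $m\ge2$. An *allocation* is a vector $(x_1,\dots,x_N)$ of shares with
$$0<x_1\le\dots\le x_N\le1,\qquad \sum_i x_i=m.$$
Any nodes whose shares sum to at least $1$ suffice for recovery. Shares are real numbers, which corresponds to a file with many blocks, and $N$ may be any finite number. The $\alpha$ quasi-uniform allocation has $m\alpha$ shares of size $1/\alpha$. The case $\alpha=1$ is minimal spreading, or replication.

### B. Access and Download-time Models

Each node responds independently with probability $q=1-p$. Let $B_i$ be the indicator that node $i$ responds, and let $\mathcal A=\{i:B_i=1\}$. An accessed node delivers its whole share after an independent exponential time $T_i$ with mean $x_i$. This is the scaled exponential model of [8], with the time unit chosen so that $\mu=1$. The download ends at the first time $T$ at which the delivered shares sum to at least $1$.

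### C. DSS Performance Metrics

Let $R=1/\mathbb E[T\mid\mathcal A]$, with $R=0$ when recovery is impossible. As in [8], the recovery probability and the service rate are
$$P_s=\mathbb P\Big(\sum_i x_iB_i\ge1\Big),\qquad \mu_s=\mathbb E R .$$
The best rate at recovery probability $P$ is
$$\mu^*(P)=\lim_{\xi\downarrow0}\ \sup\{\mu_s:\ P_s\ge P-\xi\},$$
where the supremum is over all allocations. Thus we study the closure of the set of achievable pairs $(P_s,\mu_s)$.

## III. Problem Statement and Contributions

Our goal is to find $\mu^*(1-p^n)$ for integers $1\le n<m$. This is the best rate at the recovery probability of $n$ replicas. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\lambda=mq$ | expected amount of accessed data, always less than $1$ |
| $\epsilon=1-\lambda$ | expected shortfall |
| $\delta=1-n/m$ | fraction of replicas given up in the recovery target |
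| $\Lambda(\delta)$ | $\delta^{-2}\ln(1/\delta)$ |
| $f(u)$ | $u(1-u)$ |

**Table I. Best service rate at recovery probability $1-p^n$**

| Regime | Quasi-uniform | All allocations |
|---|---|---|
| $m\ge3$ fixed, $n=m-1$, $\epsilon\to0$ | bounded | $\Omega(1/\epsilon)$ |
| $nq\ge\frac12$, $\delta\le\delta_0(\eta)$, $\ln\frac1\epsilon\le(1-\eta)\Lambda(\delta)$ | $mq$ | exactly $\dfrac{nq(1-nq)}{1-mq}$ |
| $\delta\to0$, $m-n\to\infty$, $\Lambda(\delta)/\ln\frac1\epsilon\to\kappa<1$ | $mq$ | $\epsilon^{-2+\kappa+o(1)}$ |

The three rows correspond to our three contributions.

- Restricting to quasi-uniform allocations can cost an unbounded factor, already with redundancy three (Theorems 1 and 2).
- In the second regime, no allocation on any number of nodes improves on our construction (Theorem 3).
- The boundary $\ln(1/\epsilon)=\Lambda(\delta)$ is asymptotically sharp (Theorem 4). Beyond it, the rate is dominated by rare users who obtain the whole file from small shares.

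## IV. Storage Allocation with Two Share Sizes

### A. Standard Estimates

Let $Z=\sum_i u_i(B_i-q)$ with $0\le u_i\le h$, and let $v=q\sum_i u_i^2$, so that $\operatorname{Var}Z=pv$. For $a>0$, the inequalities of Bernstein and Bennett and the lower tail bound for nonnegative summands [11, Ch. 2] give
$$\mathbb P(Z\ge a)\le\min\Big\{e^{-a^2/(2v+ah)},\ \Big(\frac{ev}{ah}\Big)^{a/h}\Big\},\tag{1}$$
$$\mathbb P(Z\le-a)\le e^{-a^2/(2v)}.\tag{2}$$
Let $Q$ be the standard Gaussian tail. The Berry–Esseen theorem gives
$$\big|\mathbb P(Z\ge a)-Q(a/\sqrt{pv})\big|\le h/\sqrt{pv},\tag{3}$$
and the same bound holds for $\mathbb P(Z<-a)$. Finally, Hölder's inequality gives $(pv)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$, and $\mathbb EZ^4\le3(pv)^2+h^2pv$. Therefore
$$pv\le3(\mathbb E|Z|)^2+h\,\mathbb E|Z|.\tag{4}$$

### B. Service Rate of Two-Level Allocations

Choose integers $1\le j<m$ and $D\ge1$, and a margin $\theta>0$ with $jq(1+\theta)<1$. Put
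$$g=\frac{\epsilon}{1-jq(1+\theta)}.$$
The *two-level allocation* has $j$ large shares of size $(1+\theta)g$, which we call *anchors*, and $D$ small shares of size $s=(1-g)/(qD)$. The shares sum to $m$. The allocation is valid if $(1+\theta)g\le1$ and $s\le1$.

The accessed small shares sum to $1-g+gZ$, where $Z$ is as in Sec. IV-A with
$$h=s/g,\qquad v=(1-g)s/g^2.\tag{5}$$
If $Z\ge-\theta$, any one anchor completes the file. If $Z\ge1$, no anchor is needed.

**Theorem 1 (two-level service rate).** *If $mq<1$ and $1\le n<m$, then*
$$\mu^*(1-p^n)\ge\frac{nq(1-nq)}{1-mq}.$$

*Proof.* Take $j=n$. Since $\epsilon<1-nq$, we have $(1+\theta)g<1$ for small $\theta$. Let $D\to\infty$. Then $v\to0$, so $\mathbb P(Z\ge-\theta)\to1$ and $P_s\ge1-p^n-o(1)$.

Suppose that $Z\ge-\theta$ and that $\varphi\ge1$ anchors are accessed. The download is over once one anchor and all accessed small shares have arrived. Hence
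$$\mathbb E[T\mid\mathcal A]\le(1+\theta)g/\varphi+sH_D,$$
where $H_D$ is the harmonic number. As $sH_D\to0$ and $\mathbb E\varphi=nq$, we get $\mu_s\ge nq/((1+\theta)g)-o(1)$. Now let $\theta\to0$. ∎

**Theorem 2 (quasi-uniform limitation).** *If $1/2\le mq<1$, then every quasi-uniform allocation with $P_s>1/2$ has $\mu_s\le4(P_s-1/2)^{-2}$.*

*Proof.* The number $\varphi$ of accessed nodes has mean less than $\alpha$ and variance at least $\alpha/4$. By (3), $P_s=\mathbb P(\varphi\ge\alpha)\le1/2+2/\sqrt\alpha$. For $\varphi\ge\alpha$ we have $R=\alpha/(H_\varphi-H_{\varphi-\alpha})\le\varphi$. Thus $\mu_s\le\alpha\le4(P_s-1/2)^{-2}$. ∎

**Remark 1.** Fix $m\ge3$, take $n=m-1$, and let $q\uparrow1/m$. The target $1-p^n$ tends to $1-(1-1/m)^{m-1}\ge5/9$. Quasi-uniform allocations that meet it have bounded rate, while $\mu^*\ge(1-o(1))(m-1)/(m^2\epsilon)$.

*Numerical Analysis.* Let $m=10$ and $q=0.099$. Replication has $(P_s,\mu_s)=(0.647,\,0.99)$. Theorem 1 gives the limiting pairs $(0.609,\,9.71)$ for $n=9$ and $(0.566,\,16.47)$ for $n=8$. Approaching these limits takes many nodes, since $v\ll\theta^2$ requires $D\gg(1-g)^2/(q\theta^2g^2)$.

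## V. Optimality and Non-optimality Conditions for Two-Level Allocations

### A. Rate Bounds for General Allocations

Write $S_i=\sum_{l<i}x_lB_l$.

**Lemma 1.** *Every allocation satisfies*
$$R\le\sum_i\frac{B_i}{x_i}\,\mathbf 1\{S_i+x_i\ge1\}.\tag{6}$$
*Moreover, for every event $\mathcal E$ of positive probability,*
$$\mathbb E[R\,\mathbf 1_{\mathcal E}]\le3\epsilon^{-2}\,\mathbb P(\mathcal E)\ln\big(e/\mathbb P(\mathcal E)\big).\tag{7}$$

*Proof.* The accessed nodes with $S_i+x_i<1$ together hold less than the file. So one of the other accessed nodes must finish. The first of them does so after an exponential time whose rate is the right side of (6). This proves (6).

Now fix a set $\mathcal A$ that permits recovery. Let $T^{(i)}\le\infty$ be the download time without node $i$. It is independent of $T_i$. Also $\{T_i\le T\}=\{T_i\le T^{(i)}\}$ and $\min(T_i,T)=\min(T_i,T^{(i)})$. Since $T_i$ is exponential, it follows that $x_i\mathbb P(T_i\le T)=\mathbb E\min(T_i,T)$. Therefore
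$$1\le\sum_{i\in\mathcal A}x_i\mathbb P(T_i\le T)\le\sum_{i\in\mathcal A}\min(x_i,1/R).$$
Thus $R\ge r$ implies $\sum_iB_i\min(x_i,1/r)\ge1$. This sum has mean at most $1-\epsilon$, and $v,h\le1/r$. By (1), $\mathbb P(R\ge r)\le e^{-\epsilon^2r/3}$. Integrating $\min\{\mathbb P(\mathcal E),e^{-\epsilon^2r/3}\}$ over $r>0$ gives (7). ∎

In particular, $\mu_s\le3/\epsilon^2$ for every allocation.

### B. Structure of Reliable Allocations

The next lemma says that a sparse Bernoulli sum can reach its mean with probability near $1-1/e$ only if it resembles a scaled Poisson variable of mean one, up to a shift. It is proved in the Appendix. Let $\psi(u)=\min\{u^2,|u-1|\}$.

**Lemma 2 (stability).** *Consider a sequence of finite positive weight vectors $(x_i)$, with $q\to0$. Suppose that $W=\sum_ix_i(B_i-q)$ satisfies $\liminf\mathbb P(W\ge0)\ge1-1/e$. Then there are scales $\ell>0$ such that*
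$$q\sum_i\psi(x_i/\ell)\to0,\qquad q\,\big|\{i:x_i\ge0.99\ell\}\big|\to1.$$

For an allocation, define $\nu$ by
$$1-P_s=p^{\nu/q}.$$
The target $P_s=1-p^n$ corresponds to $\nu=nq$. Call a sequence of parameters $(m,n,q)$ and allocations *admissible* if
$$\tfrac12\le nq<mq<1,\qquad\delta\to0,\qquad\nu\ge nq-\delta^2,$$
and $\epsilon$ converges. The last condition can always be met by taking a subsequence. Note that $q<1/m\le\delta$, so $q\to0$. In this subsection and the next, limits are taken along an admissible sequence, and inequalities hold for all sufficiently late members.

**Lemma 3.** *Along an admissible sequence there is a set $\mathcal B$, consisting of all nodes with share above some threshold, with the following properties. Put $b=q|\mathcal B|$,*
$$g=1-q\sum_{i\notin\mathcal B}x_i=\epsilon+q\sum_{i\in\mathcal B}x_i,\qquad u_i=x_i/g.$$
*Then $u_i\ge0.98$ on $\mathcal B$ and $u_i\le0.995$ off $\mathcal B$. Moreover, $b-\lambda\to0$ and $v:=q\sum_{i\notin\mathcal B}u_i^2\to0$.*

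*Proof.* We apply Lemma 2 and take $\mathcal B=\{i:x_i\ge0.99\ell\}$. It then suffices to show that $b-\lambda\to0$ and $g/\ell\to1$.

Suppose first that $\epsilon\to\epsilon_0>0$. Add $k=\lfloor\epsilon/q\rfloor$ auxiliary nodes of size $1$. The expected accessed amount is still at most $1$, so recovery implies $W\ge0$. The failure probability becomes $p^{\nu/q+k}\le1/e+o(1)$. Hence Lemma 2 applies to the enlarged system. We have $0.99\ell\le1$ and $kq\,\psi(1/\ell)\to0$, so $\ell\to1$. Removing the auxiliary nodes gives $b\to1-\epsilon_0$ and $g\to1$.

Suppose next that $\epsilon\to0$. Lemma 2 applies directly and gives $b\to1$ and $g=\epsilon+(1+o(1))\ell$. The accessed shares outside $\mathcal B$ sum to $1-g+o(\ell)$ in probability. With probability tending to one, each accessed share in $\mathcal B$ is $(1+o(1))\ell$. If $g/\ell$ stayed above a constant greater than $1$ on a subsequence, recovery would need two nodes of $\mathcal B$, except on an event of probability $o(1)$. Then $P_s\le1-2/e+o(1)$, which contradicts $\nu\ge1-o(1)$. So $g/\ell\to1$. ∎

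**Remark 2.** In an $\alpha$ quasi-uniform allocation all nodes lie in $\mathcal B$, so $b=\alpha\lambda$, and Lemma 3 forces $\alpha=1$. Hence, for $nq\ge1/2$ and sufficiently small $\delta$, replication is the only quasi-uniform allocation with $P_s\ge1-p^n$.

### C. Optimality Condition

Lemma 3 shows that a reliable allocation is approximately two-level. For an exact result we must compare the cost of each deviation from that form with its gain. The number $w$ in the next lemma measures the deviation.

**Lemma 4.** *Along an admissible sequence there are numbers $0\le w\le(1+o(1))\delta$ such that*
$$\epsilon\mu_s\le\max_{u\ge\nu}f(u)-\frac w{20}+\frac1\epsilon\,e^{-(1-o(1))\Lambda(w)},\tag{8}$$
*where the last term is zero if $w=0$.*

*Proof.* We use the notation of Lemma 3 and call the nodes of $\mathcal B$ anchors. Let $Z=\sum_{i\notin\mathcal B}u_i(B_i-q)$, so that the accessed non-anchors hold $1-g+gZ$. For an anchor $i$, let $y_i=u_i-1\ge-0.02$. This anchor and the accessed non-anchors suffice for recovery exactly when $Z+y_i\ge0$. With $z^\pm=\max(\pm z,0)$, define
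$$\omega=q\sum_{i\in\mathcal B}\mathbb E(Z+y_i)^+,\qquad\omega'=q\sum_{i\in\mathcal B}\mathbb E(Z+y_i)^-,$$
$$\beta=q\sum_{i\in\mathcal B}\mathbb P(Z+y_i<0),\qquad w=\frac{\omega+\beta/2}{b}.$$

*Step 1: the budget.* We have
$$(Z+y_i)^-\le0.03\cdot\mathbf 1\{Z+y_i<0\}+(Z+0.01)^-.$$
So (2) gives $\omega'\le0.03\beta+o(v)$. Since $|y_i|\le\mathbb E|Z+y_i|$, we also have $b\,\mathbb E|Z|\le2(\omega+\omega')$. As $\mathbb E|Z|\le\sqrt v\to0$, inequality (4) gives $v=O(\mathbb E|Z|)=O(w)+o(v)$. Hence
$$v=O(w),\qquad\omega'\le0.03\beta+o(w).\tag{9}$$
In particular, if $w=0$, there are no non-anchors and all error terms below vanish. From the definition of $g$,
$$\epsilon/g=1-b-\omega+\omega'\le1-b-\omega+0.03\beta+o(w).\tag{10}$$

*Step 2: the recovery probability.* By (1) with $h=0.995$, we have $\mathbb P(Z\ge1)=O(v^{1/0.995})=o(v)$. Recovery fails if no anchor is accessed and $Z<1$. It also fails if $i$ is the only accessed anchor and $Z+y_i<0$. These events are disjoint, so
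$$p^{\nu/q}\ge p^{b/q}\big(1+\beta-o(v)\big).$$
Since $b-\nu\le o(1)$, this forces $\beta\to0$. Taking logarithms gives
$$\nu\le b-\beta+o(w).\tag{11}$$
As $g\le1$, the left side of (10) is at least $1-\lambda$. Combining (10) and (11),
$$\lambda\delta+\delta^2\ge\lambda-\nu\ge\omega+0.97\beta-o(w)\ge(b-o(1))w.$$
Thus $w\le(1+o(1))\delta$.

*Step 3: the rate from shares that are not tiny.* Call a node *tiny* if $u_i\le w^4$. Let $\mathcal E$ be the event that the accessed tiny nodes suffice for recovery. Outside $\mathcal E$, they contribute nothing to (6). With $\pi_i=\mathbb P(S_i+x_i\ge1)$, we obtain
$$\mu_s\le\mathbb E[R\,\mathbf 1_{\mathcal E}]+\frac Fg,\qquad F=\sum_{i\text{ not tiny}}\frac{q\pi_i}{u_i}.\tag{12}$$

For an anchor $i$, we have $S_i+x_i<1$ whenever $Z+y_i<0$ and no other anchor is accessed. Since $p^{|\mathcal B|}\ge1/3$, this gives $\pi_i\le1-\frac13\mathbb P(Z+y_i<0)$. Also
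$$1/u_i\le1+1.03\,y_i^-\le1+1.03\,\mathbb E(Z+y_i)^-.$$
So the anchors contribute at most $b-\beta/3+1.03\omega'\le b-0.3\beta+o(w)$ to $F$.

For a non-anchor $i$, we have $\mathbb ES_i\le1-g$. Thus $\pi_i$ is at most the probability that $(S_i-\mathbb ES_i)/g\ge1-u_i$. There are two groups.

- If $u_i>0.01$, Chebyshev's inequality gives $\pi_i=O(v)$. Over this group, $\sum q/u_i\le10^6v$.
- If $w^4<u_i\le0.01$, then (1) with $h=0.01$ and $a=0.99$ gives $\pi_i=O(v^{99})$. Over this group, $\sum q/u_i\le vw^{-12}$.

By (9), both groups contribute $O(w^2)$. Hence $F\le b-0.3\beta+o(w)$. Multiplying by (10),
$$\epsilon F/g\le f(b)-b\omega-(0.3-0.33b)\beta+o(w).$$
Let $\nu_1=\max\{\nu,b-\beta\}$. By (11), $\nu_1=b-\beta+o(w)$, so $f(b)=f(\nu_1)+(1-2b)\beta+o(w)$. Since $b\ge0.49$, we conclude that
$$\epsilon F/g\le f(\nu_1)-b\omega-(1.67b-0.7)\beta+o(w)\le f(\nu_1)-w/20.\tag{13}$$

*Step 4: the rate from tiny shares.* Let $Z_0$ and $v_0$ be the parts of $Z$ and $v$ that come from tiny nodes. Put $y_0=w+w^2$. For every real $y$,
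$$\mathbb E(Z_0+y)^++\tfrac12\mathbb P(Z_0+y<0)\ge\min\big\{y_0,\ \tfrac12\mathbb P(Z_0<-y_0)\big\}.$$
Indeed, the first term suffices if $y\ge y_0$, and the second suffices otherwise. Apply this conditionally with $y=Z-Z_0+y_i$, and average over the anchors. The left side averages to $w<y_0$, so $\mathbb P(Z_0<-y_0)\le2w$.

If $v_0\ge w^4$, then (3) gives $Q(y_0/\sqrt{pv_0})\le3w$, and so $y_0^2/v_0\ge(2-o(1))\ln(1/w)$. That is,
$$2v_0\le(1+o(1))/\Lambda(w).$$
This bound also holds if $v_0<w^4$. The event $\mathcal E$ implies $Z_0\ge1$. By (1),
$$\mathbb P(\mathcal E)\le e^{-1/(2v_0+w^4)}\le e^{-(1-o(1))\Lambda(w)}.$$
By (7), $\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\epsilon^{-2}e^{-(1-o(1))\Lambda(w)}$. Together with (12) and (13), this proves (8). ∎

**Theorem 3 (two-level optimality condition).** *For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. If*
$$\frac12\le nq<mq<1,\qquad\delta=1-\frac nm\le\delta_0,\qquad\ln\frac1{1-mq}\le(1-\eta)\frac{\ln(1/\delta)}{\delta^2},$$
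*then*
$$\mu^*(1-p^n)=\frac{nq(1-nq)}{1-mq}.$$

*Proof.* Theorem 1 gives the lower bound. If no such $\delta_0$ exists, there is a sequence of parameters that satisfy the first and third conditions, with $\delta\to0$ and $\epsilon\mu^*(1-p^n)>f(nq)$.

The function $\max_{u\ge\nu}f(u)$ is continuous and nonincreasing in $\nu$, and it equals $f(nq)$ at $\nu=nq$. So for each member of the sequence we can choose an allocation with
$$\nu\ge nq-\delta^2,\qquad\epsilon\mu_s>\max_{u\ge\nu}f(u).$$
Pass to an admissible subsequence and apply Lemma 4. We must have $w>0$. Since $\Lambda(w)\ge(1-o(1))\Lambda(\delta)$, the last term of (8) is at most $e^{-(\eta-o(1))\Lambda(w)}=o(w)$. Then (8) contradicts the choice of the allocations. ∎

**Remark 3.** By Remark 2, for small $\delta$ the exact gain over the best quasi-uniform allocation in this range is the factor $(1-\delta)(1+\lambda\delta/\epsilon)$. For $n=m-1$ and $m\to\infty$, the range contains values of $q$ for which this factor is $m^{(1-o(1))m^2}$.

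### D. Non-optimality Condition

Step 4 suggests how Theorem 1 can eventually be beaten. One spends the available slack on a larger margin and lets the total of the small shares fluctuate. This matches the exponent in (8).

**Theorem 4 (two-level rates beyond the boundary).** *Suppose that $mq<1$, $\delta\to0$, $m-n\to\infty$, and $\Lambda(\delta)/\ln(1/\epsilon)\to\kappa\in[0,1)$. Then*
$$\mu^*(1-p^n)=\epsilon^{-2+\kappa+o(1)}.$$
*In particular, Theorem 3 is false if $1-\eta$ is replaced by any constant greater than $1$.*

*Proof.* Here $\epsilon\to0$ and $nq\to1$. Apply Lemma 4 to allocations with $\nu\ge nq-\delta^2$ and $\mu_s\ge\mu^*/2$. It gives
$$\mu_s\le\frac1{4\epsilon}+\epsilon^{-2}e^{-(1-o(1))\Lambda(\delta)}=\epsilon^{-2+\kappa+o(1)}.$$

For the lower bound, use the two-level allocation with
$$j=n+\Big\lceil\frac{m-n}{\ln(1/\delta)}\Big\rceil,\qquad\theta=1-\frac jm=(1-o(1))\delta.$$
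Since $jq(1+\theta)\le1-\theta^2$, we have $\epsilon\le g\le\epsilon/\theta^2$. Also $\delta^{-2}\le\Lambda(\delta)\le\ln(1/\epsilon)$, so $g=\epsilon^{1-o(1)}$.

Put $\beta_0=\delta/(8\ln(1/\delta))$. Choose the least $D$ for which $v\le\theta^2/(2\ln(1/\beta_0))$ in (5). Then
$$2v=(1+o(1))/\Lambda(\delta),\qquad s=\epsilon^{2+o(1)},$$
and the allocation is valid. By (2), $\mathbb P(Z<-\theta)\le\beta_0$. Moreover, $p^n-p^j\ge(j-n)qp^m\ge\beta_0$, because $p^m\ge1/4$ and $mq\ge1/2$. Thus $P_s\ge1-p^j-\beta_0\ge1-p^n$.

By (3) and (5),
$$\mathbb P(Z\ge1)\ge Q(1/\sqrt{pv})-O(g)=\epsilon^{\kappa+o(1)},$$
where the error is negligible because $\kappa<1$. On this event, at least $\lceil1/s\rceil$ small shares are accessed, and any $\lceil1/s\rceil$ of them suffice. So $R\ge1/(sH_{\lceil1/s\rceil})=\epsilon^{-2+o(1)}$ on this event, and the lower bound follows.

The last assertion holds because $f(nq)/\epsilon\le1/(4\epsilon)$, while $2-\kappa>1$. ∎

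## VI. Conclusions and Future Directions

Under probabilistic access and scaled exponential service, quasi-uniform allocations can give a very incomplete picture of the tradeoff between recovery and speed. For recovery targets near that of replication, we found the exact optimum over all allocations, the sharp limit of the range in which it holds, and the exponent beyond that limit. Three questions remain.

*1) Small redundancy levels.* The construction works for every $m$. The converse needs $\delta\le\delta_0$, and hence large $m$, and we have not computed $\delta_0$. The exact tradeoff for $m=3$ is not determined here.

*2) A limited number of nodes.* Our upper bounds hold for every $N$, but they are approached only when $N$ is large. It would be useful to know how the gain grows with $N$.

*3) Other models.* We did not treat fixed-size access or shifted exponential service. In the latter model small shares are no longer fast, so a different design is needed.

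## Appendix: Proof of Lemma 2

Let $X,X_0,X_1,\dots$ denote independent exponential variables of mean one, and let $C$ denote absolute constants. We use the following result, written with exponentials in place of Dirichlet weights.

**Theorem (Vlassis and Thomas [9]; see also [10, Thm. 2.1]).** *For $y\in[0,\infty)^N$, let $K(y)=\mathbb P\big(\sum_i(y_i-1)X_i\le X_0\big)$. If $Y_1,\dots,Y_N$ are independent and nonnegative with means at most $1$, then $\mathbb P(K(Y)\le a)\le a$ for all $a\in[0,1]$.*

We also need a near-equality version of Grünbaum's inequality. Stability results of this type are known for convex bodies [12]. We prove the form that we use.

**Lemma 5.** *Let $\tau=\sum_ic_iX_i$ be a finite sum with real coefficients and $\sigma^2=\sum_ic_i^2>0$. Let $t>0$ be smaller than a suitable absolute constant. Suppose that $\mathbb E\tau\ge-t\sigma$ and $\mathbb P(\tau\le0)\ge1-1/e-t$. Then $\mathbb E\tau\le Ct^{1/10}\sigma$, and some index $*$ satisfies $c_*>0$ and $\sum_{i\ne*}c_i^2\le Ct^{1/5}\sigma^2$.*

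*Proof.* The variable $U=(\tau-\mathbb E\tau)/\sigma$ is log-concave, with mean $0$ and variance $1$. Hence its density is at most $1$ everywhere and at least $1/8$ at zero [13, Lemma 5.5], and its sixth moment is bounded by an absolute constant. Put $u=-\mathbb E\tau/\sigma\le t$. The hypothesis says that $\mathbb P(U\le u)\ge1-1/e-t$, and so $\mathbb P(U\le0)\ge1-1/e-2t$.

The hazard rate of $U$ is nondecreasing. We may therefore represent $U=\phi(X)$ with $\phi$ increasing and concave. Let $d=\phi(1)$. Then $\mathbb P(U\le d)=1-1/e$, and $d\ge0$ by Jensen's inequality. On $[0,d]$ the hazard rate is at least $1/8$, so the density is at least $1/(8e)$. It follows that $d\le16et$ and $\phi'(1)\le8$.

By concavity, $d+\phi'(1)(X-1)-U\ge0$, and this variable has mean $d$. Thus $\|U-\phi'(1)(X-1)\|_1\le2d$. Interpolating between $L^1$ and $L^6$ bounds the $L^3$ norm of this difference by $Ct^{1/5}$. Comparing variances gives $|\phi'(1)-1|\le Ct^{1/5}$, and therefore
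$$\|U-(X-1)\|_3\le Ct^{1/5}.$$
Comparing third moments gives
$$2-Ct^{1/5}\le\mathbb EU^3=2\sum_i(c_i/\sigma)^3\le2\max_ic_i/\sigma.$$
This proves the assertion about $*$. Finally, by Markov's inequality,
$$1-1/e-t\le\mathbb P(U\le u)\le\mathbb P(X\le1+u+t^{1/10})+Ct^{1/10}.$$
Hence $u\ge-Ct^{1/10}$. ∎

*Proof of Lemma 2.* Choose $\ell$ so that, after the weights are divided by $\ell$,
$$q\sum_i\min(x_i^2,x_i)=1.\tag{14}$$
Fix a sufficiently small $\zeta>0$, and put $\gamma=\zeta^{50}$ and $t=\zeta^{600}$. We consider members of the sequence that are sufficiently late in terms of $\zeta$.

Call a node *fine* if $x_i\le\zeta$ and *coarse* otherwise. Let
$$V=q\sum_{\rm fine}x_i^2,\qquad M=q\sum_{\rm coarse}x_i.$$
By (14), $V\le1$, $M\le1/\zeta$, and $V+M\ge1$. We can write $W=W_f+\Sigma-M$, where $W_f$ is the centered fine sum and $\Sigma$ is the accessed coarse weight. Define
$$J=\{i\text{ coarse}:|x_i-M|>4\zeta^{1/4}\},\qquad M_J=q\sum_{i\in J}x_i.$$
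We will show that $V$ and $M_J$ are small.

*Step 1: perturbed weights.* Let $a_i=x_i$ off $J$ and $a_i=(1-\gamma)x_i$ on $J$, except that $a_i=0$ if $x_i>q^{-1/2}$. Nodes of the last kind belong to $J$. The variables $Y_i=1+a_i(B_i-q)/\sqrt q$ are nonnegative and have mean one. For a fixed access outcome, $K(Y)=\mathbb P(\tau\le0)$, where
$$\tau=\sum_ia_i(B_i-q)X_i-\sqrt q\,X_0.$$
We have $\mathbb P(W\ge0)\ge1-1/e-t/2$. By the Vlassis–Thomas theorem, with probability at least $t/2$ both $W\ge0$ and $K(Y)>1-1/e-t$ hold. Consider also the following events:

1. $|W_f|\le\zeta^{-1/4}(\sqrt V+\zeta)$.
2. $\sum_{\rm fine}B_ix_i^2\ge V/2-\zeta$.
3. No node with $x_i>q^{-1/2}$ is accessed.

By (1), (2) and (14), they fail with probabilities at most $2e^{-\zeta^{-1/4}/3}$, $e^{-1/\zeta}$ and $\sqrt q$, respectively. The sum of these is less than $t/2$. So some access outcome has all five properties. Fix it. From now on, expectations refer only to the $X_i$.

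*Step 2: one dominant node.* We use the following observation twice. Suppose that $\sum_{\rm fine}B_ix_i^2\le2\zeta^2$. Then events 1 and 2 give
$$V\le4\zeta,\qquad|W_f|\le3\zeta^{1/4},\qquad M\ge1-4\zeta,\tag{15}$$
and $W\ge0$ then forces a coarse node to be accessed.

In particular, $\sum_iB_ix_i^2\ge\zeta^2$ in every case. The coefficient in $\tau$ of an accessed node lies in $[x_i/2,x_i]$, so $\sigma\ge\zeta/2$. Next, $\Sigma\le W+2/\zeta$, and
$$\mathbb E\tau\ge W-\gamma\sum_{i\in J}B_ix_i+\gamma M_J-\sqrt q.\tag{16}$$
Hence $\mathbb E\tau\ge W/2-3\gamma/\zeta\ge-6\zeta^{48}\sigma$.

Apply Lemma 5 with $6\zeta^{48}$ in place of $t$. It gives $\mathbb E\tau\le\zeta^4\sigma$. Since only accessed nodes have positive coefficients, it also gives an accessed node $*$ with
$$\sigma\le2x_*,\qquad\sum_{i\ne*}B_ix_i^2\le4\zeta^8\sigma^2.$$
Now $W\le4\zeta^4x_*+\zeta^2$ and $x_*\le W+2/\zeta$. It follows that
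$$x_*\le3/\zeta,\qquad\sigma\le6/\zeta,\qquad W\le\zeta,\qquad\sum_{i\ne*}B_ix_i^2<\zeta^2.$$
So no coarse node other than $*$ is accessed, and the observation applies. Thus (15) holds and $*$ is coarse. Therefore $|x_*-M|=|W-W_f|\le4\zeta^{1/4}$, and no node of $J$ is accessed.

*Step 3: the coarse nodes have nearly equal size.* Inequality (16) now gives $\mathbb E\tau\ge\gamma M_J-\sqrt q\ge-t\sigma$. Applying Lemma 5 with $t$ itself gives $\gamma M_J\le\sqrt q+C\zeta^{59}$. Hence $M_J\le\zeta$.

By (14),
$$(M-\zeta)\min\{1,\,M-4\zeta^{1/4}\}\le1.$$
Together with (15), this shows that $M=1+O(\zeta^{1/4})$. The coarse nodes outside $J$ therefore have size $1+O(\zeta^{1/4})$, and $q$ times their number is $1+O(\zeta^{1/4})$. Since $\psi(u)\le\min(u^2,u)$, we obtain
$$q\sum_i\psi(x_i)\le V+M_J+O(\zeta^{1/4})=O(\zeta^{1/4}),$$
$$q\,\big|\{i:x_i\ge0.99\}\big|=1+O(\zeta^{1/4}).$$
The scale $\ell$ does not depend on $\zeta$, so letting $\zeta\to0$ completes the proof. ∎
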